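# Path Rules for Potential Information in Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potential conditional mutual information scores an edge of a causal graph using only the mechanism at its head. Rahimzamani and Kannan asked how such scores extend to arbitrary graphs, and also asked for a conditional version of the strong data processing constant. We show that this constant, $\eta$, obeys a composition law. In every Bayesian network, the end-to-end value of $\sqrt\eta$ is at most the sum over directed paths of the products of its edge values. This is Wright's path rule, with no linearity assumption. Our main theorem treats sets of targets: a network transmits no more than a linear Gaussian model on the same graph, with coefficients bounded by the edge values times an explicit factor. For weak edges the factor tends to one and a construction matches the bound, uniformly over graphs and alphabets. As a consequence, the critical edge strength for broadcasting with in-degree $d$ and out-degree $D$ is $(1+o(1))/(dD)$ when $1\ll d\ll D$. The Evans–Schulman and Dobrushin bounds miss this value by factors of $d$ and $D/d$.

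## 1 Introduction

Given a conditional law $p_{Y|X,Z}$ and a potential distribution $q_{X,Z}$, Rahimzamani and Kannan [1] define
$$\mathrm{qCMI}=I(X;Y|Z)\ \text{ under } q_{X,Z}\,p_{Y|X,Z},\qquad \mathrm{maxCMI}=\sup_q \mathrm{qCMI}.$$
Unlike the causal strength of Janzing et al. [2], these quantities do not depend on the observed law of the inputs. The first future direction in [1] is to pass from three nodes to edges and sets of edges in an arbitrary graph. Edge strengths are useful in a large graph only if they control indirect effects. We therefore ask: given only the strengths of the edges, how strongly can one set of nodes influence another?

*An Example*: Let $X_1,X_2\in\{1,\dots,m\}$. Let $Y=X_1$ if $X_1=X_2$, and $Y=0$ otherwise. Each edge has a maxCMI of one bit, while the pair has $\log_2(m+1)$ bits. So no function of the edge capacities bounds the joint capacity, and a normalized measure is needed.

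*The Measure*: For laws $P,Q$ with densities $p,q$, put $m_\beta=\beta p+(1-\beta)q$ and
$$L_\beta(P,Q)=\beta(1-\beta)\int\frac{(p-q)^2}{m_\beta}=1-\int\frac{pq}{m_\beta},\qquad \eta(P,Q)=\sup_{0<\beta<1}L_\beta(P,Q).\tag{1}$$
The *strength* of $X$ on $Y$ given $Z$ is
$$\eta(X\to Y|Z)=\sup_z\,\sup_{x,x'}\ \eta\big(p_{Y|x,z},\,p_{Y|x',z}\big).\tag{2}$$
It is the least constant with $I(U;Y|Z)\le\eta\,I(U;X|Z)$ for every law of $(U,X,Z)$, when $Y$ is drawn from $p_{Y|X,Z}$. See [4, 5] and Appendix A. Thus (2) is a conditional strong data processing constant, as sought in the fourth future direction of [1].

*A Simple Property*: The strength depends only on $p_{Y|X,Z}$, and it vanishes exactly when that law ignores $X$. With information measured in bits, as it is throughout,
$$\tfrac12\,\eta(X\to Y|Z)\ \le\ \mathrm{maxCMI}\ \le\ \eta(X\to Y|Z)\,\log_2|\mathcal X|.\tag{3}$$

*Related work*: In a linear structural equation model, total effects are sums over paths and covariances are sums over treks. These are Wright's rules [3]. For nonlinear networks there are two classical bounds.

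Evans and Schulman [6] assign to each *node* the contraction constant of its whole mechanism, with all parents varying together. Polyanskiy and Wu [4] sharpen this bound to a site percolation probability. A conditional constant like (2) appears in their proof, where it is bounded by the node constant. Makur and Singh give network bounds for Doeblin coefficients and maximal leakage [8, 9], and conditional contraction coefficients for quantum networks are studied in [10].

Dobrushin's comparison method [7] works with *edges*, but in total variation. It adds the effects on different targets, whereas weak independent signals add in squares.

Both bounds can be polynomially far from the truth (Section 4.1). Our bounds use different data and do not dominate them on every network. For instance, the node constant of a noisy parity gate equals each of its edge strengths.

Sums of squares govern broadcasting on trees [12], and broadcasting on directed acyclic graphs was studied in [13]. They also appear in the information percolation method of Lubetzky and Sly [14]. Peyre [11] bounds the maximal correlation of two families by an operator norm of pairwise conditional correlations. His hypotheses concern the joint law, while ours concern single mechanisms. Our proof of Theorem 1 follows the pattern of Dobrushin's argument. Lemma 4 is an $L^2$ counterpart of the sup-norm bounds on martingale increments used in concentration inequalities [16].

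*Main Contributions*:

1. We prove that $\sqrt{\eta(P,Q)}$ is a metric, and deduce a path rule with optimal constant for all Bayesian networks (Theorem 1).
2. We bound the influence on any set of targets by that of a linear Gaussian model (Theorem 2). For weak edges, this determines the largest possible influence up to a factor $1+o(1)$ in the edge strengths (Corollary 1).
3. We prove a trek rule for the maximal correlation of two sets of nodes (Theorem 4).
4. We find the asymptotic broadcasting threshold of layered networks, and bound the length of the transient of a dynamical system.

## 2 Model

### 2.1 Causal networks

Consider a directed acyclic graph with nodes $1,\dots,N$ in topological order. The variable $\xi_v$ takes values in a standard Borel space. Its *mechanism* is a jointly measurable density $k_v(\cdot\,|\,\xi_{\mathrm{pa}(v)})$ with respect to a $\sigma$-finite measure. The strength $\eta_{uv}$ of an edge $u\to v$ is (2) applied to $k_v$, with the other parents of $v$ in the role of $Z$. Arrays indexed by edges are zero on non-edges.

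Let $X,Y,Z$ be disjoint sets of nodes. We define $\eta(X\to Y|Z)$, qCMI and maxCMI from the law of $\xi_Y$ under the intervention $\xi_X=x$, $\xi_Z=z$. This intervention deletes the edges into $X$. It also lets us delete $Z$ after substituting $z$ into the mechanisms, and no edge strength increases when we do so. Our bounds are stated on this reduced graph, with the nodes of $X$ numbered first. They are monotone in the edge strengths and hold for every $z$, so the proofs take $Z=\emptyset$.

### 2.2 Path weights

For an array $a=(a_{uv})$ and $j\in Y$, let
$$S_a(X,j)=\sum_{\gamma}\ \prod_{(u,v)\in\gamma}a_{uv},$$
where $\gamma$ runs over the directed paths from $X$ to $j$ that meet $Y$ only at $j$. We use two arrays:
$$c_{uv}=\sqrt{\eta_{uv}},\qquad w_{uv}=\sqrt{\eta_{uv}}\ \prod_{v'\le v}(1-\eta_{uv'})^{-1/2}.\tag{4}$$
By telescoping,
$$\sum_v w_{uv}^2=\prod_v(1-\eta_{uv})^{-1}-1.\tag{5}$$
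If $\sum_v\eta_{uv}\le\epsilon<1$, then $w_{uv}\le c_{uv}/\sqrt{1-\epsilon}$. The correction involves neither in-degrees nor alphabet sizes.

### 2.3 Gaussian gain

Consider the linear Gaussian model on the same graph,
$$\xi_u=1\quad(u\in X),\qquad \xi_v=\sum_u a_{uv}\xi_u+\varepsilon_v\quad(v\notin X),\tag{6}$$
with independent standard normal $\varepsilon_v$. For a nonnegative array $w$, the *gain* $\Gamma(w)$ is the supremum of $\mathbb E G/\sqrt{\operatorname{Var}G}$. The supremum is over all coefficients with $|a_{uv}|\le w_{uv}$ and all nonzero linear statistics $G=\sum_{j\in Y}\lambda_j\xi_j$. Lemma 5 expresses $\Gamma(w)$ as a convex program with one variable per node.

## 3 Properties

Our first result needs no assumption on the strengths.

**Theorem 1.** *In every causal network,*
$$\sqrt{\eta(X\to Y|Z)}\ \le\ \sum_{j\in Y}S_c(X,j).$$

From the same data, Dobrushin's method gives this inequality only without the square root on the left. The sum over $j$ is still wasteful when there are many targets. Our main theorem replaces it by a Euclidean norm.

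**Assumption 1.** *Every edge has $\eta_{uv}<1$.*

**Theorem 2.** *Under Assumption 1, with $w$ as in (4),*
$$\eta(X\to Y|Z)\le\frac{\Gamma(w)^2}{1+\Gamma(w)^2}\quad\text{if }|X|=1,\qquad\quad \eta(X\to Y|Z)\le\frac{\pi^2}{4}\,\Gamma(w)^2\quad\text{for every }X.$$
*Moreover, $\Gamma(w)^2\le\sum_{j\in Y}S_w(X,j)^2$.*

Suppose the targets are independent erased copies of one source $u$. Then $\eta(X\to Y)=1-\prod_v(1-\eta_{uv})$, and by (5) the first inequality is an equality. So $w$ cannot be replaced by $c$ in that inequality. There is also a converse on every graph.

**Theorem 3.** *Let $a\ge0$ satisfy $\sum_u a_{uv}\le b<1$ for all $v$. There is a network of binary variables on the graph with $\eta_{uv}\le a_{uv}^2/(1-b^2)$ and*
$$\eta(X\to Y)\ge\frac{\Gamma(a)^2}{1+\Gamma(a)^2}.$$

**Corollary 1.** *Let $|X|=1$ and $\epsilon<1$. Let $a\ge 0$ satisfy $\sum_v a_{uv}^2\le\epsilon$ for all $u$, and $(\sum_u a_{uv})^2\le\epsilon$ for all $v$. Let $\eta^\star$ be the supremum of $\eta(X\to Y)$ over all alphabets and mechanisms with $\eta_{uv}\le a_{uv}^2$. Then*
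$$\Gamma\big(a\sqrt{1-\epsilon}\big)^2\ \le\ \frac{\eta^\star}{1-\eta^\star}\ \le\ \Gamma\big(a/\sqrt{1-\epsilon}\big)^2.$$

*Proof.* For the lower bound, apply Theorem 3 to $a\sqrt{1-\epsilon}$ with $b^2=\epsilon$. For the upper bound, use Theorem 2 and the monotonicity of $\Gamma$. ∎

The same weights control observational dependence, including dependence due to common causes.

**Theorem 4.** *Under Assumption 1 and with no intervention, let $W=(w_{uv})$ and $\Omega=(I-W)^{-\top}(I-W)^{-1}$. For disjoint sets $A,B$, the maximal correlation of $\xi_A$ and $\xi_B$ is at most the operator norm of the block $\Omega_{A,B}$.*

Here $\Omega$ is Wright's sum over treks. It is the covariance matrix of the linear model with coefficients $w$ and unit noise at every node.

For the measures of [1], we obtain the following.

**Corollary 2.** *Suppose each $u\in X$ has a finite alphabet $\mathcal X_u$. Let $C_{uv}$ be the maxCMI of the edge $u\to v$. Then*
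$$\mathrm{maxCMI}_{X\leftrightarrow Y|Z}\le\Big(\sum_{j\in Y}S_{\sqrt{2C}}(X,j)\Big)^2\ \sum_{u\in X}\log_2|\mathcal X_u|.$$
*If Assumption 1 holds and the sources are independent given $\xi_Z$ under $q$, as for the uniform potential, then*
$$\mathrm{qCMI}_{X\leftrightarrow Y|Z}\le\sum_{u\in X}\log_2|\mathcal X_u|\sum_{j\in Y}S_w(\{u\},j)^2.$$

*Proof.* The first bound combines (3) with Theorem 1. For the second, independence gives
$$I(\xi_X;\xi_Y|\xi_Z)\le\sum_{u\in X} I(\xi_u;\xi_Y|\xi_{X\setminus u},\xi_Z).$$
Apply (3) and Theorem 2 to each term. ∎

Theorems 1–4 are proved in Appendix B.

## 4 Case studies

### 4.1 Broadcasting through layers

Consider networks with finite layers $V_0,V_1,\dots$, edges only from each layer to the next, in-degree at most $d$, and out-degree at most $D$. Let $\eta_*(d,D)$ be the supremum of those $\eta$ for which edge strengths at most $\eta$ force $\eta(V_0\to V_\ell)\to0$.

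**Proposition 1.** *We have $\eta_*(d,D)\ge 1-(1+1/d)^{-1/D}$. If $D>d$ is a multiple of $d$, then $\eta_*(d,D)\le 1/(d(D-d))$. Hence $dD\,\eta_*(d,D)\to1$ as $d\to\infty$ and $D/d\to\infty$.*

*Proof.* Let $s_v$ be the total $w$-weight of the paths from $V_0$ to $v$. For $v\notin V_0$, Cauchy–Schwarz gives $s_v^2\le d\sum_u w_{uv}^2s_u^2$. By (5), each layer multiplies $\sum_v s_v^2$ by at most $d((1-\eta)^{-D}-1)$. Theorem 2 gives the lower bound.

For the upper bound, let $|V_k|=d(D/d)^k$. Split $V_k$ into groups of $d$ nodes, and join each group completely to its own $D$ nodes of $V_{k+1}$. Take $a$ with $dDa^2>1$ and $da<1$. Use the binary network (13) with every coefficient equal to $a$.

For $Y=V_\ell$, the vector equal to $(Da)^{-k}$ on $V_k$, $k\le\ell$, satisfies (11) with equality. Its sum over $V_0$ is $d$, and its squared norm off $V_0$ is at most $d/(dDa^2-1)$. The proof of Theorem 3 therefore keeps $\eta(V_0\to V_\ell)$ bounded away from zero. The edge strengths are at most $a^2/(1-d^2a^2)$, and we let $a^2\downarrow1/(dD)$.

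The last assertion follows by rounding $D$ down to a multiple of $d$. ∎

In the binary network just used, each node constant is $(da)^2$ and each Dobrushin coefficient is $a$. The bounds of [6] and [7] thus give decay only for $a^2<1/(d^2D)$ and $a^2<1/D^2$, respectively. The percolation bound of [4] has asymptotically the same threshold as [6], because the groups form a branching process of mean $(D/d)(1-(1-d^2a^2)^d)$. For $D=d^2$, all three stop at about $d^{-4}$, while the true threshold is about $d^{-3}$.

### 4.2 The transient of a dynamical system

The application in [1] concerns systems that pass through a transient and then settle. Let $\xi(t)$ have $n$ coordinates, updated independently given $\xi(t-1)$ by time-invariant mechanisms that satisfy Assumption 1. Let $W$ be the $n\times n$ matrix of one-step weights (4). Theorem 2 gives
$$\eta\big(\xi(0)\to\xi(t)\big)\le\frac{\pi^2}{4}\,\|\mathbf 1^\top W^t\|_2^2.\tag{7}$$

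This bound can be sharp even when the total strength entering a node is not small. Fix $0<J<1$. Let $M$ be doubly stochastic, not necessarily symmetric, with entries at most $\delta$. Let $\xi_v(t)\in\{\pm1\}$ have conditional mean $\tanh H_v(t)$, where $H_v(t)=J\sum_uM_{uv}\xi_u(t-1)$.

**Proposition 2.** *Let $t_*=\log n/(2\log(1/J))$ and fix $\epsilon>0$. As $n\to\infty$ and $\delta\to0$, the strength $\eta(\xi(0)\to\xi(t))$ tends to $1$ for $t\le(1-\epsilon)t_*$ and to $0$ for $t\ge(1+\epsilon)t_*$.*

The proof is in Appendix F. Dobrushin's bound $nJ^t$ gives forgetting only after time $2t_*$. The same gain of a factor two is known for Ising Glauber dynamics on the complete graph [15]; see also [14].

## 5 Future Directions

1. *Strong fan-out*: Does $\eta(X\to Y)\le\sum_jS_c(X,j)^2$ always hold? Theorem 1 proves this for one target. For many targets we need the correction in (4), which is large when $\sum_v\eta_{uv}$ is large.
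2. *Saturating nodes*: Theorem 3 requires $\sum_ua_{uv}<1$. We do not know the extremal networks beyond this range.
3. *Estimation*: Each $\eta_{uv}$ involves one node and its parents. Upper confidence bounds for these local quantities would give confidence bounds for the influence between all pairs of sets at once.

# Appendix

## A Preliminaries

Let a Bernoulli($\beta$) variable $T$ select $P$ or $Q$, and let $g$ be a function of the resulting sample. By Cauchy–Schwarz,
$$L_\beta(P,Q)=\sup_{g\text{ bounded}}\frac{\operatorname{Var}\mathbb E[g|T]}{\operatorname{Var}g},\tag{8}$$
with equality at $g=(p-q)/m_\beta$. Also, $L_\beta$ is an $f$-divergence, so it is jointly convex.

Write $\mathrm{BC}=\int\sqrt{pq}$. Cauchy–Schwarz gives $\mathrm{BC}^2\le\int pq/m_\beta$, so
$$\eta(P,Q)\le1-\mathrm{BC}^2\le 2(1-\mathrm{BC})=\|\sqrt p-\sqrt q\|_2^2.\tag{9}$$
Two laws on $\{\pm1\}$ with means $\sin\phi$ and $\sin\phi'$, where $|\phi|,|\phi'|\le\pi/2$, have $\mathrm{BC}=\cos\frac{\phi-\phi'}2$. For them,
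$$\eta(P,Q)\le(\phi-\phi')^2/4.\tag{10}$$

The theorems rest on five lemmas. The first four are proved in Appendices C–E.

**Lemma 1.** *The function $\rho(P,Q)=\sqrt{\eta(P,Q)}$ satisfies the triangle inequality.*

For the single divergence $L_{1/2}$ this is classical [17]. In Lemma 1, the three pairs may have different optimal values of $\beta$.

**Lemma 2.** *If $\eta(P,Q)\le\eta<1$, there is a probability density $r$, vanishing where $pq=0$, with*
$$\int\frac{r^2}{p}\le\frac1{1-\eta},\qquad\int\frac{r^2}{q}\le\frac1{1-\eta}.$$
*If $p,q$ depend measurably on a parameter, so does $r$.*

We call $r$ the *center* of $P$ and $Q$.

**Lemma 3.** *Let $K$ be a channel and $\eta(K)=\sup_{x,x'}\eta(K_x,K_{x'})$. Then $\operatorname{Var}_\mu(Kg)\le\eta(K)\operatorname{Var}_{\mu K}(g)$ for every input law $\mu$ and bounded $g$. Moreover, $\eta(PK,QK)\le\eta(P,Q)\,\eta(K)$.*

**Lemma 4.** *Under Assumption 1, give the parentless nodes arbitrary independent laws. Let $g$ be a bounded function of $\xi_Y$. Put*
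$$M_v=\mathbb E[g|\xi_1,\dots,\xi_v],\qquad \Delta_v=M_v-M_{v-1},\qquad \sigma_v=\|\Delta_v\|_2,$$
*so that $\sum_v\sigma_v^2=\operatorname{Var}g$. Then*
$$\sigma_u\le\sum_v w_{uv}\,\sigma_v\qquad\text{for every }u\notin Y.\tag{11}$$

**Lemma 5.** *For any nonnegative array $w$, the gain $\Gamma(w)$ is the maximum of $\sum_{u\in X}\sigma_u$ over the vectors $\sigma\ge0$ that satisfy (11) and $\sum_{v\notin X}\sigma_v^2\le1$.*

*Proof.* The feasible set is compact. Given $a$ and $\lambda$, define $\tau_u=\lambda_u\mathbf 1\{u\in Y\}+\sum_va_{uv}\tau_v$ by downward induction. Substituting the equations (6) gives
$$G=\sum_{u\in X}\tau_u\xi_u+\sum_{v\notin X}\tau_v\varepsilon_v.\tag{12}$$
The vector $|\tau|$ satisfies (11), so $\Gamma(w)$ is at most the stated maximum.

Conversely, let $\sigma$ be feasible. For $u\notin Y$, choose $0\le a_{uv}\le w_{uv}$ with $\sigma_u=\sum_va_{uv}\sigma_v$. For $u\in Y$, put $a_{uv}=0$ and $\lambda_u=\sigma_u$. Then $\tau=\sigma$, and (12) gives the reverse inequality. ∎

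*Proof of (3).* By (8) and Lemma 3, $\eta(K)$ is the largest squared maximal correlation across $K$. That quantity equals the least constant with $I(U;Y)\le\eta I(U;X)$ for all Markov chains $U\to X\to Y$ [4, Theorem 3 and (17)]. Conditioning on $Z$ gives the description after (2), and $U=X$ gives the upper bound in (3).

The binary entropy satisfies $h(t)\le2\sqrt{t(1-t)}$. So a uniform input on $\{x,x'\}$, with $z$ fixed, conveys at least $1-\mathrm{BC}$ bits. The lower bound follows from (9). ∎

## B Proofs of the theorems

### B.1 Proof of Theorem 1

Put $b_v=1$ for $v\in Y$, and $b_u=\sum_vc_{uv}b_v$ for $u\notin Y$. Let $F_t(y)$ be the law of $\xi_Y$ when the first $t$ variables are set to $y$ and the remaining mechanisms are run.

We claim that if $t\ge|X|$ and $y,y'$ differ only at a node $u\notin Y$, then
$$\rho\big(F_t(y),F_t(y')\big)\le\sum_{v>t}c_{uv}b_v.$$
For $t=N$ both sides vanish. Assume the claim for $t>|X|$, and let $y,y'$ have length $t-1$.

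The channel $K:s\mapsto F_t(y,s)$ has $\sqrt{\eta(K)}\le b_t$. This is trivial if $t\in Y$, and otherwise it is the claim with $u=t$. Define
$$\widetilde F=\int k_t(s|y')\,F_t(y,s)\,ds.$$
Lemma 3 gives $\rho(F_{t-1}(y),\widetilde F)\le c_{ut}b_t$. Joint convexity and the claim give $\rho(\widetilde F,F_{t-1}(y'))\le\sum_{v>t}c_{uv}b_v$. Lemma 1 completes the induction.

Now take $t=|X|$ and change the sources one at a time. By Lemma 1, the total distance is at most $\sum_{u\in X}b_u=\sum_jS_c(X,j)$. ∎

### B.2 Proof of Theorem 2

For independent sources and bounded $g(\xi_Y)$, Lemmas 4 and 5 give
$$\sum_{u\in X}\sigma_u\le\Gamma\Big(\sum_{v\notin X}\sigma_v^2\Big)^{1/2},\qquad\Gamma=\Gamma(w).$$

*One source.* Let $\xi_1$ equal $x$ or $x'$ with probabilities $\beta$ and $1-\beta$. Then $\sigma_1^2\le\Gamma^2(\operatorname{Var}g-\sigma_1^2)$, and $\sigma_1^2=\operatorname{Var}\mathbb E[g|\xi_1]$. The first inequality follows from (8).

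*Several sources.* Fix $x,x'$. Let independent Bernoulli($\sin^2\theta$) bits choose between $x_u$ and $x'_u$, and regard these bits as the sources. This increases no edge strength. Let $p_\theta$ be the density of $\xi_Y$.

For $0<\theta<\pi/2$, the score $\zeta_u$ of bit $u$ has mean $0$ and variance $4$, and it is independent of $M_{u-1}$. Hence
$$\int g\,\partial_\theta p_\theta=\sum_{u\in X}\mathbb E[\zeta_u\Delta_u]\le2\sum_{u\in X}\sigma_u\le2\Gamma\sqrt{\operatorname{Var}g}.$$
The function $g=\partial_\theta p_\theta/p_\theta=\mathbb E[\sum_u\zeta_u|\xi_Y]$ is bounded and has mean zero. This choice gives $\|\partial_\theta\sqrt{p_\theta}\|_2\le\Gamma$.

At each point, $p_\theta$ is continuous on $[0,\pi/2]$. It is either identically zero, or smooth and positive on the open interval. So Minkowski's inequality gives $\|\sqrt{p_0}-\sqrt{p_{\pi/2}}\|_2\le\pi\Gamma/2$. The second inequality follows from (9).

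*Path sums.* Iterating (11) until every path has reached $Y$ or died out gives $\sum_{u\in X}\sigma_u\le\sum_{j\in Y}S_w(X,j)\sigma_j$. Apply Cauchy–Schwarz and Lemma 5. ∎

### B.3 Proof of Theorem 3

Take an optimal $\sigma$ for $\Gamma(a)$. Let $a'\le a$ and $G$ be the coefficients and the statistic built from $\sigma$ in Lemma 5. Define $\{\pm1\}$-valued variables by
$$\mathbb E[\xi_v\,|\,\xi_{\mathrm{pa}(v)}]=\sum_ua'_{uv}\xi_u.\tag{13}$$
These means lie in $[-b,b]$, and flipping $\xi_u$ moves the mean by at most $2a_{uv}$. By (10), $\eta_{uv}\le a_{uv}^2/(1-b^2)$.

Set every source equal to one fair sign $T$. Given $T$, the variables $\varepsilon_v=\xi_v-\sum_ua'_{uv}\xi_u$ are martingale differences of variance at most one. The identity (12) reads $G=\Gamma(a)T+\sum_{v\notin X}\sigma_v\varepsilon_v$. Thus $\mathbb E[G|T]=\Gamma(a)T$ and $\operatorname{Var}(G|T)\le1$. Now apply (8). ∎

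Taking $a'=a$ and a single target $j$ in (13) gives $\mathbb E[\xi_j|T]=S_a(X,j)T$. So $\sqrt{\eta(X\to j)}\ge S_a(X,j)$. Letting $b\to0$ shows that the constant in Theorem 1 is optimal on every graph containing a path from $X$ to $j$.

### B.4 Proof of Theorem 4

Let $f(\xi_A)$ and $g(\xi_B)$ be bounded, and let $\Pi=(I-W)^{-1}$. Iterating (11) gives $\sigma_v(f)\le\sum_{i\in A}\Pi_{vi}\sigma_i(f)$, and likewise for $g$. By orthogonality of martingale increments,
$$|\operatorname{Cov}(f,g)|\le\sum_v\sigma_v(f)\sigma_v(g)\le\sum_{i\in A,\,j\in B}\Omega_{ij}\,\sigma_i(f)\sigma_j(g)\le\|\Omega_{A,B}\|\sqrt{\operatorname{Var}f\,\operatorname{Var}g}.$$
Bounded functions are dense in $L^2$, which completes the proof. ∎

## C Proof of Lemma 1

For numbers $x>y>0$ and $p,q\ge0$, define
$$\Phi_{xy}(p,q)=\frac{xy\,(p-q)^2}{(x^2-y^2)(yp+xq)},\qquad \Phi_{xy}(0,0)=0.$$
For densities, $\int\Phi_{xy}(p,q)=L_\beta(P,Q)/(x-y)$ with $\beta=y/(x+y)$. We shall prove that for $x>r>y>0$,
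$$\Phi_{xy}(p,q)\le\Phi_{xr}(p,s)+\Phi_{ry}(s,q).\tag{14}$$

This suffices. Let $s$ be the density of a third law $P'$, and put $\theta=(x-r)/(x-y)$. Integrating (14) gives
$$L_\beta(P,Q)\le\frac{\eta(P,P')}{\theta}+\frac{\eta(P',Q)}{1-\theta}.$$
The infimum over $0<\theta<1$ is $(\rho(P,P')+\rho(P',Q))^2$. This covers $\beta<1/2$. Exchanging $P$ and $Q$ covers $\beta>1/2$, and continuity covers $\beta=1/2$.

To prove (14), we may assume $p,q,s>0$ by continuity. Put $A=p/x$, $B=q/y$, $S=s/r$ and $k=(x-y)/(x+y)$. Direct expansion gives three expressions:
$$\Phi_{xy}(p,q)=\frac{(xA-yB)^2}{(x^2-y^2)(A+B)},\tag{15}$$
$$\Phi_{xy}(p,q)=A-B+\frac{(A/x-B/y)^2}{(y^{-2}-x^{-2})(A+B)},\tag{16}$$
$$4\Phi_{xy}(p,q)=2(A-B)+k(A+B)+\frac{(A-B)^2}{k(A+B)}.\tag{17}$$
Define
$$\nu_1=x^2-r^2,\qquad\omega_1=r^{-2}-x^{-2},\qquad k_1=\frac{x-r}{x+r},$$
and define $\nu_2,\omega_2,k_2$ in the same way with $(r,y)$ in place of $(x,r)$.

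*Small $S$.* Write the right side of (14) in the form (15). By Cauchy–Schwarz it is at least
$$\frac{(xA-yB)^2}{\nu_1(A+S)+\nu_2(S+B)}.$$
So (14) holds when $S\le S_\nu:=(\nu_2A+\nu_1B)/(\nu_1+\nu_2)$. The linear terms in (16) telescope, so the same argument proves (14) when $S\le S_\omega:=(\omega_2A+\omega_1B)/(\omega_1+\omega_2)$.

We have $k_1=\nu_1/(x+r)^2=\omega_1/(x^{-1}+r^{-1})^2$, and similarly for $k_2$. Hence $\nu_2/\nu_1\le k_2/k_1\le\omega_2/\omega_1$. It follows that $S_*=(k_2A+k_1B)/(k_1+k_2)$ lies between $S_\nu$ and $S_\omega$. Thus (14) holds for all $S\le S_*$.

*Large $S$.* Note that
$$\frac{\partial}{\partial S}\frac{(A-S)^2}{A+S}=1-\frac{4A^2}{(A+S)^2}\ge1-\frac AS.$$
By (17), four times the $S$-derivative of the right side of (14) is at least
$$\frac{1-A/S}{k_1}+\frac{1-B/S}{k_2}=\frac{k_1+k_2}{k_1k_2}\Big(1-\frac{S_*}{S}\Big).$$
So the right side of (14) is nondecreasing for $S\ge S_*$, while the left side does not depend on $S$. ∎

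## D Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Integrate over $\{pq>0\}$. The function $z(\beta)=\int pq/m_\beta$ is continuous on $[0,1]$, because the integrand is at most $p+q$. Let $\beta$ be its smallest minimizer, which is a measurable choice. Write $m=m_\beta$ and $z=z(\beta)$. By (1), $z\ge1-\eta$. Define
$$r=\frac{pq}{z\,m}.$$
For $0<t<1$, let $m^{(t)}=(1-t)m+tp$. Minimality gives
$$0\le\frac1t\int\Big(\frac{pq}{m^{(t)}}-\frac{pq}{m}\Big)=\int\frac{pq}{m^{(t)}}-\int\frac{p^2q}{m\,m^{(t)}}.$$
As $t\downarrow0$, Fatou's lemma yields $\int p^2q/m^2\le z$. This says that $\int r^2/q\le1/z$. Moving toward $q$ instead gives $\int r^2/p\le1/z$. ∎

We shall use the following observation twice:
$$|f(x)-f(x')|\le\ell(x)+\ell(x')\ \text{ for all }x,x'\quad\Longrightarrow\quad\operatorname{Var}_\mu f\le\mathbb E_\mu\ell^2\ \text{ for all }\mu.\tag{18}$$
Indeed, the constant $f_0=\sup_x(f(x)-\ell(x))$ satisfies $|f-f_0|\le\ell$ everywhere.

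*Proof of Lemma 3.* Put $\eta=\eta(K)$. The variance bound is trivial if $\eta=1$, so suppose $\eta<1$. The center of $K_x$ and $K_{x'}$ has $\chi^2$-divergence at most $\eta/(1-\eta)$ from each of them. Comparing both means of $g$ with its mean under the center gives the hypothesis of (18), with
$$f=Kg,\qquad \ell(x)^2=\frac{\eta}{1-\eta}\operatorname{Var}_{K_x}g.$$
The law of total variance now gives the first assertion.

For the second, take $\mu=\beta P+(1-\beta)Q$. By (8),
$$\operatorname{Var}\mathbb E[g|T]\le L_\beta(P,Q)\operatorname{Var}_\mu(Kg)\le L_\beta(P,Q)\,\eta\operatorname{Var}_{\mu K}g.$$
Apply (8) once more, to $PK$ and $QK$. ∎

## E Proof of Lemma 4

Fix $u\notin Y$, the values of $\xi_1,\dots,\xi_{u-1}$, and two values $x,x'$ of $\xi_u$. A superscript $x$ indicates that these earlier values and $\xi_u=x$ have been substituted. Let $P^x$ be the law of $\xi_{>u}=(\xi_{u+1},\dots,\xi_N)$.

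Define a third law $R$ for $\xi_{>u}$, one node at a time. If $v$ is not a child of $u$, then $k_v^x=k_v^{x'}$, and $R$ uses this common mechanism. If $v$ is a child of $u$, then $R$ uses the center $r_v$ of $k_v^x$ and $k_v^{x'}$, computed at the values already generated for the other parents. These two densities differ only in the value of the parent $u$, so Lemma 2 applies with $\eta=\eta_{uv}$.

Let $\Lambda_v$ be the density of $R$ with respect to $P^x$ on the coordinates strictly between $u$ and $v$. Integrating these coordinates from last to first and using Lemma 2, we get
$$\mathbb E^x\Lambda_v^2\le\prod_{v'<v}(1-\eta_{uv'})^{-1}.\tag{19}$$

Each $M_v$ is defined at every point by integrating the later mechanisms. So $g=M_u^x+\sum_{v>u}\Delta_v^x$ holds identically, and each $\Delta_v^x$ has mean zero under $k_v^x$. In particular, $\mathbb E_R\Delta_v^x=0$ if $v$ is not a child of $u$.

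For a child $v$, let $s_v^2=\int k_v^x(\Delta_v^x)^2$, where only $\xi_v$ is integrated. By Cauchy–Schwarz and Lemma 2,
$$\Big|\int r_v\Delta_v^x\Big|=\Big|\int(r_v-k_v^x)\Delta_v^x\Big|\le\sqrt{\frac{\eta_{uv}}{1-\eta_{uv}}}\ s_v.$$
Also, $\mathbb E_Rs_v=\mathbb E^x[\Lambda_vs_v]$. Applying Cauchy–Schwarz again, with (19), gives
$$|\mathbb E_R\Delta_v^x|\le w_{uv}\big(\mathbb E^x(\Delta_v^x)^2\big)^{1/2}.$$
Summing over $v$,
$$|\mathbb E_Rg-M_u^x|\le\ell(x):=\sum_vw_{uv}\big(\mathbb E^x(\Delta_v^x)^2\big)^{1/2}.$$

The same bound holds for $x'$. Since $u\notin Y$, the function $g$ does not involve $\xi_u$, so $\mathbb E_Rg$ is the same number in both bounds. Hence
$$|M_u^x-M_u^{x'}|\le\ell(x)+\ell(x').$$
The law $R$ depends on the pair $(x,x')$, but the function $\ell$ does not. So (18) gives
$$\operatorname{Var}(M_u|\xi_{<u})\le\mathbb E[\ell(\xi_u)^2|\xi_{<u}].$$
Averaging over $\xi_{<u}$ and using Minkowski's inequality, we conclude that
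$$\sigma_u\le\Big\|\sum_vw_{uv}\,\mathbb E[\Delta_v^2|\xi_{\le u}]^{1/2}\Big\|_2\le\sum_vw_{uv}\sigma_v.\qquad∎$$

## F Proof of Proposition 2

*Upper bound.* The map $h\mapsto\arcsin\tanh h$ is $1$-Lipschitz, so (10) gives $\eta_{uv}\le(JM_{uv})^2$. Hence $w_{uv}\le JM_{uv}/\sqrt{1-\delta}$. By (7),
$$\eta(\xi(0)\to\xi(t))\le\frac{\pi^2}4\,n\Big(\frac{J^2}{1-\delta}\Big)^t,$$
which tends to zero for $t\ge(1+\epsilon)t_*$.

*Variances.* Couple all copies of the chain by independent uniform variables $U_{v,s}$, setting $\xi_v(s)=1$ exactly when $U_{v,s}\le(1+\tanh H_v(s))/2$. Each step multiplies the vector of disagreement probabilities by at most $JM^\top$.

So for $\lambda\ge0$, flipping $\xi_u(t-k)$ changes the conditional mean of $\lambda^\top\xi(t)$ by at most $2J^k(M^k\lambda)_u$. Summing the variances of the martingale increments gives, from any fixed initial state,
$$\operatorname{Var}\big(\lambda^\top\xi(t)\big)\le\|\lambda\|_2^2/(1-J^2).\tag{20}$$
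This remains true if some nodes are pinned to fixed values.

*Means.* Let $\xi^\pm$ be the coupled chains started from $\pm\mathbf 1$. Then $\xi^+\ge\xi^-$, and by symmetry $\mathbb E\xi_v^+(t)$ is the probability of disagreement at $(v,t)$.

The chains disagree at $(v,s)$ exactly when $U_{v,s}$ lies between their two thresholds. Raising the disagreeing parents one at a time splits this interval into pieces $I_{u,v,s}$, one for each such parent $u$. Since $\cosh h\le e^{h^2/2}$,
$$|I_{u,v,s}|\ge JM_{uv}\exp\big(-H_v^+(s)^2-H_v^-(s)^2\big).$$

For a path $\gamma=(v_0,\dots,v_t)$, consider the event that $U_{v_s,s}\in I_{v_{s-1},v_s,s}$ for all $1\le s\le t$. These events are disjoint for distinct paths with the same endpoint, and each implies disagreement there. The probability of the event is $\mathbb E_\gamma\prod_s|I_{v_{s-1},v_s,s}|$, where $\mathbb E_\gamma$ refers to the coupled chains with $\xi^\pm_{v_s}(s)$ pinned to $\pm1$.

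In the pinned chains, $\xi^-$ has the law of $-\xi^+$. Disagreements originate at time zero or at a pinned node, and every entry of $M^k$ with $k\ge1$ is at most $\delta$. Therefore
$$|\mathbb E_\gamma H_v^\pm(s)|\le J^s+\frac{\delta}{1-J}.$$
With (20), this gives $\mathbb E_\gamma H_v^\pm(s)^2\le2J^{2s}+3\delta/(1-J)^2$. Apply Jensen's inequality to each path and sum over the paths ending at $v$:
$$\mathbb E\xi_v^+(t)\ge J^t\exp\Big(-\frac{6(1+\delta t)}{(1-J)^2}\Big).$$

*Conclusion.* Use (8) with $\beta=1/2$ and $g=\sum_v\xi_v(t)$, together with (20). Then $\eta=\eta(\xi(0)\to\xi(t))$ satisfies
$$\frac{\eta}{1-\eta}\ge(1-J^2)\,nJ^{2t}\exp\Big(-\frac{12(1+\delta t)}{(1-J)^2}\Big).$$
For $t\le(1-\epsilon)t_*$, the right side is at least $n^{\epsilon-o(1)}$. ∎
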